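# The price of black-box robustness: an optimal tradeoff between queries and radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Głuch and Urbanke showed how to turn any accurate classifier $f$ into an $\ell_2$-robust classifier $g$, using black-box queries to $f$ and unlabeled data. The radius guaranteed for $g$ is smaller than the margin of the data by a factor proportional to the dimension $d$. We determine the best possible factor. If $g$ may query $f$ at $q$ points per input, it is $\sqrt{d/q}+d^{1/4}$, up to logarithms in $d$ and $q$. The upper bound holds for every boundedly supported distribution of doubling dimension $d$, against an adversary who knows all the randomness of the defense. The lower bound holds for every adaptive defense, even one that knows the distribution and has unlimited computation. Thus a single random partition achieves $\sqrt d$, a vote over $\sqrt d$ partitions achieves $d^{1/4}$, and any smaller exponent requires $\exp(d^{\Omega(1)})$ queries.

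## 1 INTRODUCTION

An accurate classifier can often be fooled by a small perturbation of its input (Szegedy et al., 2014). Many defenses leave the classifier $f$ unchanged and wrap it in a procedure that queries it a few times. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) and diffusion purification (Nie et al., 2022) are of this kind.

Głuch and Urbanke (2020) gave such a defense with a guarantee that assumes nothing about $f$ except small risk $R(f)$. They partition the space at random and take the majority value of $f$ in each cell. Let $S(t)$ be the probability mass that must be discarded to separate the classes by a distance $t$. Their classifier $g$ has expected adversarial risk

$$AR(g,\epsilon)\le 2S(\kappa\epsilon)+2R(f)+O(\alpha),\qquad \kappa=d/\alpha .$$

The optimal adversarial risk is $S(2\epsilon)$, so $\kappa$ measures the loss in radius. They reduce $d$ to $\sqrt d$ if the partition is hidden from the adversary and redrawn for each input. They ask whether the dependence on $d$ can be improved, and whether the cost of the defense can be traded smoothly against its guarantee.

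Later work avoids the loss in radius under additional assumptions. Goldwasser et al. (2025) assume structured labels. Lange and Vasilyan (2025) and Lange, Marcussen and Vasilyan (2026) assume log-concave or Gaussian data.

For arbitrary data, the best loss we know of with few queries is $\sqrt d$. It is the scale of the displacement bound of Nie et al. (2022). It is also the loss in recently announced work on testable sanitization, which we know through the account in Lange, Marcussen and Vasilyan (2026, §1.4). There the algorithm must be fast and sees the distribution only through samples, and $\sqrt d$ is reported to be optimal up to logarithms. In the setting of Głuch and Urbanke unlabeled data is plentiful, which leaves the following question:

*If the data distribution is known, how much robustness can be extracted from an accurate classifier with $q$ queries per input?*

**Our contributions:** We answer this question up to logarithmic factors. The optimal loss is

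$$\kappa=\widetilde\Theta\big(\sqrt{d/q}+d^{1/4}\big).$$

Theorem 1 attains this loss by a majority vote over $q$ random partitions. Here $d$ is the doubling dimension of the data, and the adversary sees the partitions. For $q=1$ it improves $d$ to $\widetilde O(\sqrt d)$ in the algorithm of Głuch and Urbanke, by changing only the partition (Corollary 1). For $q=\sqrt d$ the loss is $\widetilde O(d^{1/4})$.

Theorem 2 shows that no defense does better. The defense may query adaptively and may make many additional queries in advance. The hard distributions are the uniform distributions on the sphere and on the cube.

Our results concern the number of queries. Our partitions can be built from a covering-number amount of unlabeled data, as in the work of Głuch and Urbanke, but we do not know how to build them efficiently.

## 2 OUR TECHNIQUES

This section is an informal overview. We take $\epsilon=1$, write $\gamma$ for the margin, and ignore logarithms.

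### 2.1 Cells need not be small

A cell of diameter less than $\gamma$ meets only one class. But random partitions of $\mathbb R^d$ that keep most unit balls intact need cells of diameter $\Omega(d)$. We ask for less: for every fixed labeling with margin $\gamma$, two random data points from the same cell should usually have the same label.

By the minimax theorem we may assume that the labeling is drawn from a known prior. We sample $k\approx d$ labelings from this prior and use them as features. Points that agree on most of them are likely to agree on a fresh one.

### 2.2 Smooth features

In Euclidean space a labeling with margin $\gamma$ is represented by a function with gradient $O(1/\gamma)$ and Hessian $O(1/\gamma^2)$. So the feature map has first-order variation $\sqrt d/\gamma$ and second-order variation $\sqrt d/\gamma^2$.

We cut the feature space into cells that are elongated along the tangent space of the feature map. The second-order variation must then be small, which gives $\gamma\ge d^{1/4}$. The first-order variation can be exploited only by a perturbation aimed at a particular partition. Aiming at $q$ independent partitions at once costs the adversary a factor $\sqrt q$, which gives $\gamma\ge\sqrt{d/q}$.

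### 2.3 All perturbations at once

The usual way to fix the randomness of a defense is a union bound over perturbations (see Ahmadi et al., 2024). In dimension $d$ this requires $q\ge d$. Instead we convolve the features with a Gaussian of width $\gamma/\sqrt d$. A change of measure then controls the whole unit ball at a cost of $d/\gamma^2$ rather than $d$.

### 2.4 Deleting a cap

An adaptive defense might locate the errors of $f$ and steer around them. To prevent this, we build the ground truth from many random labeled caps, and let $f$ ignore each cap on a small *trap* set. The adversary moves the input so that all nearby queries fall in the trap. The defense then sees a labeling in which the cap of the input never existed.

## 3 PRELIMINARIES

The data distribution $\mathcal D$ has bounded support $M$ in a Euclidean space, and $h$ is the ground truth, with values in $\{-1,1\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_\epsilon(x)$ for the open ball. The letters $C,c$ denote positive absolute constants that may change from line to line. All sets and maps are measurable. For $X\sim\mathcal D$,

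$$R(f)=\mathbb P[f(X)\ne h(X)],\qquad AR(g,\epsilon)=\mathbb P[\exists x'\in B_\epsilon(X):g(x')\ne h(X)],$$

$$S(t)=\inf\big\{\mathcal D(O):\ \operatorname{dist}\big(h^{-1}(1)\setminus O,\ h^{-1}(-1)\setminus O\big)\ge t\big\}.$$

The set $M$ has *doubling dimension at most $d$* if every ball in $M$ is covered by $2^d$ balls of half the radius. Subsets of $\mathbb R^d$ have doubling dimension $O(d)$.

**Definition 1 (Defense).** A *$(q_0,q)$-defense* draws a random seed and makes at most $q_0$ preparatory queries to $f$. On input $x$ it makes at most $q$ further queries and outputs $g(x)$. All queries may be adaptive. The defense may depend arbitrarily on $\mathcal D$ and $\epsilon$, but it has no access to $h$.

The functions $f$ and $h$ are fixed before the seed is drawn. Since $AR(g,\epsilon)$ is evaluated for the realized $g$, the adversary knows the seed.

We use four standard facts.

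**Fact 1** (Gupta et al., 2003; Głuch and Urbanke, 2020, Lemmas 2 and 4). *Let $N$ be an $\epsilon$-net of a set of doubling dimension at most $d$, where $d\ge1$, and let $\alpha\in(0,1/2]$. There is a random partition of $N$ into blocks of at most $(Cd/\alpha)^d$ points with the following property. For each $v\in N$, with probability at least $1-\alpha$, all net points within distance $4\epsilon$ of $v$ lie in its block.*

**Fact 2** (Johnson and Lindenstrauss, 1984). *A finite Euclidean set $V$ embeds in $\mathbb R^m$ with distortion at most $2$ whenever $m\ge C\ln(2|V|)$.*

**Fact 3** (Lasry and Lions, 1986). *Let $\chi:\mathbb R^m\to\mathbb R$ be bounded and $\ell$-Lipschitz, and let $t>0$. The function*

$$\psi(x)=\sup_y\inf_z\Big[\chi(z)+\frac{|z-y|^2}{4t}-\frac{|y-x|^2}{2t}\Big]$$

*is $\ell$-Lipschitz, has a $(1/t)$-Lipschitz gradient, and satisfies $\chi-t\ell^2\le\psi\le\chi$.*

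**Fact 4** (Gaussian estimates). *Let $\xi$ be a standard Gaussian vector.*

*(a) If $F=F(\xi)$ is $\ell$-Lipschitz, then $\mathbb Ee^{\theta F}\le e^{\theta\mathbb EF+\theta^2\ell^2/2}$ for all real $\theta$. If $0\le\theta\le1/(4\ell^2)$, then $\mathbb Ee^{\theta F^2}\le\sqrt2\,e^{2\theta(\mathbb EF)^2}$.*

*(b) If $\mathbb P[\xi\in U]\ge e^{-a}$, then $\mathbb P[\operatorname{dist}(\xi,U)>\sqrt{2a}+\sqrt{2b}]\le e^{-b}$.*

*(c) For symmetric $m\times m$ matrices $H_j$, we have $\mathbb E\|\sum_j\xi_jH_j\|\le\big(2\ln(2m)\sum_j\|H_j\|^2\big)^{1/2}$.*

*(d) If $\mathbf A$ has $n$ independent $\mathcal N(0,K)$ columns, then $\mathbb E\|\mathbf A\|\le\sqrt{\operatorname{tr}K}+\sqrt{n\|K\|}$.*

The first bound in (a) is Gaussian concentration, and it implies (b). The second follows from the first by writing $e^{\theta F^2}=\mathbb E_ue^{\sqrt{2\theta}\,uF}$ with $u\sim\mathcal N(0,1)$. For (c) see Tropp (2015, Chapter 4). Part (d) is the Chevet–Gordon inequality (Gordon, 1985).

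## 4 SMOOTH FEATURES

In this section and the next we fix $\alpha\in(0,1/2]$, integers $q\ge1$ and $m\ge2$, and a finite set $V\subset\mathbb R^m$ with $\ln|V|\le m$. Perturbations have length at most $1$. Set

$$\lambda=\frac1\alpha,\quad k=\lceil\lambda m\rceil,\quad n=\Big\lceil\frac q6\Big\rceil,\quad \gamma=100\,\lambda^{3/2}\Big(\sqrt{m/q}+(m\ln m)^{1/4}\Big),\tag{1}$$

and let $s=\gamma/(8\sqrt m)$ and $\delta=8\sqrt k/\gamma^2$. Direct substitution gives

$$\frac{\lambda^2k}{\gamma^2}\le n,\qquad \frac1{s^2}\le n,\qquad \lambda^2\delta\sqrt{2\ln(2m)}\le\frac1{100},\qquad\frac{\lambda^2}{\gamma^2}\le\alpha.\tag{2}$$

**Definition 2 (Cuts and features).** A *cut* is a pair $(A,B)$ of possibly empty subsets of $V$ at distance at least $\gamma$. It *splits* two points if one lies in $A$ and the other in $B$. Let $\psi$ be obtained from Fact 3 with $\chi(x)=\min\{1,\operatorname{dist}(x,A)/\gamma\}$ and $t=\gamma^2/8$. The *feature* of the cut is $\phi(x)=\mathbb E\psi(x+s\xi)$, where $\xi\sim\mathcal N(0,I_m)$.

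Given $k$ cuts, let $\Phi=(\phi_1,\dots,\phi_k)$ and let $J_x$ be its Jacobian at $x$. Let $H_j(z)$ be the Hessian of $\psi_j$ at $z$. It exists and is symmetric almost everywhere, and we set it to zero elsewhere. Fact 3 gives $\sum_j\|H_j(z)\|^2\le\delta^2$. For $r\in\mathbb R^k$ write $H_z[r]=\sum_jr_jH_j(z)$.

**Lemma 1.** *(a) If the $j$-th cut splits $u$ and $v$, then $|\phi_j(u)-\phi_j(v)|\ge1/2$. Also $\|J_x\|_F^2\le k/\gamma^2$ for all $x$.*

*(b) Fix $x$. For $|\Delta|\le1$ put*

$$E=J_{x+\Delta}-J_x,\qquad\rho=\Phi(x+\Delta)-\Phi(x)-J_x\Delta,\qquad\nu_\Delta=\int_0^1\mathcal N(x+t\Delta,s^2I)\,dt.$$

*Then $\|E\|_F\le\delta$, $|\rho|\le\delta/2$ and $\mathrm{KL}(\nu_\Delta\|\nu_0)\le n$. For every $r\in\mathbb R^k$,*

$$E^\top r=\int H_z[r]\Delta\,d\nu_\Delta(z),\qquad|\langle r,\rho\rangle|\le\int\|H_z[r]\|\,d\nu_\Delta(z).$$

*Proof.* Each $\psi_j$, and hence each $\phi_j$, is $(1/\gamma)$-Lipschitz. So $|\phi_j-\psi_j|\le s\sqrt m/\gamma=1/8$. It follows that $\phi_j\le1/8$ on $A$ and $\phi_j\ge3/4$ on $B$, which proves (a).

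For (b), we have $\nabla^2\phi_j(y)=\mathbb EH_j(y+s\xi)$. The $j$-th row of $E$ is $\int_0^1\nabla^2\phi_j(x+t\Delta)\Delta\,dt$, and $\rho_j=\int_0^1(1-t)\Delta^\top\nabla^2\phi_j(x+t\Delta)\Delta\,dt$. This gives the claims about $E$ and $\rho$. Convexity of relative entropy gives $\mathrm{KL}(\nu_\Delta\|\nu_0)\le1/(2s^2)\le n$. ∎

## 5 RANDOM PARTITIONS

We attach a Gaussian distribution to each point and sample from all of them with shared randomness. The sampling rule is the Poisson form of correlated sampling (Kleinberg and Tardos, 2002; Li and El Gamal, 2018).

**Definition 3 (Tangent partition).** Given $\Phi$, let $p_x$ be the density of $\mathcal N(\Phi(x),\Sigma_x)$, where $\Sigma_x=I+\lambda^2J_xJ_x^\top$. Draw a Poisson process of unit intensity on $\mathbb R^k\times(0,\infty)$. For $x\in V$, let $Z(x)$ be the first component of the point $(w,t)$ that minimizes $t/p_x(w)$. The cells of the *tangent partition* are the level sets of $Z$.

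Fix $x$. The map $(w,t)\mapsto(w,t/p_x(w))$ turns the process into one of intensity $p_x(w)\,dw\,d\tau$. We may therefore list its points as

$$(w_l,\ \tau_l\,p_x(w_l)),\qquad l=1,2,\dots,\tag{3}$$

where $\tau_1<\tau_2<\cdots$ is a unit-rate Poisson process and the $w_l$ are i.i.d. with density $p_x$, independent of the $\tau_l$. In particular $Z(x)=w_1$ has density $p_x$.

Given $q$ partitions, call $x\in V$ *stable* if every $x'\in V$ with $|x'-x|\le1$ is separated from $x$ in fewer than $q/6$ of them.

**Lemma 2 (Stability).** *Fix any $k$ cuts, and draw $q$ independent tangent partitions. Each $x\in V$ is stable with probability at least $1-C\alpha$.*

This is the main estimate, and its proof is in Appendix A.1. The next lemma replaces the usual bound on the diameter of a cell. Its decoding step is the least squares argument used for private query release by Nikolov, Talwar and Zhang (2013).

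**Lemma 3 (Purity).** *For every probability measure $\mu$ on $V$ there is a distribution over $k$-tuples of cuts with the following property. Draw a tuple and then a tangent partition. Draw $X\sim\mu$, and draw $Y$ from $\mu$ conditioned on the cell of $X$. Then every fixed cut splits $X$ and $Y$ with probability at most $C\alpha$.*

*Proof.* There are finitely many cuts. By the minimax theorem, it suffices to handle a cut drawn from an arbitrary known distribution $\pi$. We draw the $k$ cuts independently from $\pi$.

Fix $\Phi$. Let $\hat v(w)$ minimize $|w-\Phi(v)|$ over $v\in V$, and put $e(x)=\Phi(\hat v(Z(x)))-\Phi(x)$. In law, $Z(x)=\Phi(x)+\lambda J_x\xi+\xi'$ for independent standard Gaussian vectors $\xi,\xi'$. Minimality gives

$$|e(x)|^2\le2\langle\lambda J_x\xi+\xi',e(x)\rangle.$$

The vector $e(x)$ has at most $|V|\le e^m$ possible directions $\theta$. Hence $|e(x)|\le2\lambda|J_x\xi|+2\max_\theta|\langle\xi',\theta\rangle|$, and

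$$\mathbb E|e(x)|^2\le8\lambda^2k/\gamma^2+Cm\le C\alpha k.$$

Given the Poisson process, both $X$ and $Y$ have law $\mu$. Since $Z(X)=Z(Y)$, we have $\Phi(X)-\Phi(Y)=e(Y)-e(X)$. Thus $\mathbb E|\Phi(X)-\Phi(Y)|^2\le C\alpha k$.

Let $b_{uv}$ count the sampled cuts that split $u$ and $v$. By Lemma 1(a), $\mathbb Eb_{XY}\le C\alpha k$. Let $\pi_{uv}$ be the probability that a cut drawn from $\pi$ splits $u$ and $v$. Then $b_{uv}$ is binomial with parameters $k$ and $\pi_{uv}$, so $\mathbb E\exp(k\pi_{uv}/2-b_{uv})\le1$. Jensen's inequality gives

$$\mathbb E\max_{u,v}\,(k\pi_{uv}/2-b_{uv})\le2\ln|V|\le2m.$$

Therefore $\mathbb E\pi_{XY}\le\frac2k(\mathbb Eb_{XY}+2m)\le C\alpha$. ∎

## 6 FROM PARTITIONS TO A CLASSIFIER

Let $M$ have doubling dimension at most $d$, where $d\ge1$. Set $m=\lceil Cd\ln(2d/\alpha)\rceil$ with $C$ large enough for Facts 1 and 2. Define $\gamma$ by (1), and let

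$$\kappa=8\gamma+2\le C\alpha^{-3/2}\sqrt{\ln(2d/\alpha)}\,\Big(\sqrt{d/q}+d^{1/4}\Big).\tag{4}$$

**Algorithm 1.**

1. Fix an $\epsilon$-net $N$ of $M$. Let $[x]$ be the net point nearest to $x$, with ties broken in a fixed order. Partition $N$ into blocks by Fact 1.
2. By Fact 2, identify each block $V$ with a subset of $\mathbb R^m$ so that every distance is multiplied by a factor between $1/(8\epsilon)$ and $1/(4\epsilon)$.
3. In each block, draw one tuple of cuts by Lemma 3, taking $\mu$ to be the law of $[X]$ conditioned on the block. Using this tuple, draw $q$ independent tangent partitions.
4. Define a partition $\Pi_i$ of the whole space. Points $x,x'$ share a cell if $[x],[x']$ lie in the same block and in the same cell of its $i$-th partition.
5. For each cell of each $\Pi_i$, draw an *anchor* from $\mathcal D$ conditioned on that cell. Let $y_i(x)$ be the anchor of the cell $\Pi_i(x)$.
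6. Return $g(x)=\operatorname{sgn}\sum_{i=1}^qf(y_i(x))$.

Choices in blocks and cells of measure zero are arbitrary, as is $\operatorname{sgn}(0)$. Only the last step uses $f$, so this is a $(0,q)$-defense.

For the analysis, fix a set $O$ with $\mathcal D(O)\le S(\kappa\epsilon)+\alpha$ whose removal leaves the classes at distance at least $\kappa\epsilon$. Let

$$A_\pm=\{[x]:x\in M\setminus O,\ h(x)=\pm1\}.$$

Call a net point *safe* if it is stable and its block contains all net points within distance $4\epsilon$ of it.

**Lemma 4.** *(a) For each $i$, the anchor $y_i(X)$ has law $\mathcal D$. The pair $(A_+,A_-)$ splits $[X]$ and $[y_i(X)]$ with probability at most $C\alpha$.*

*(b) Each net point is safe with probability at least $1-C\alpha$. If $x\in M$ and $[x]$ is safe, then every $x'\in B_\epsilon(x)$ has $\Pi_i(x')\ne\Pi_i(x)$ for fewer than $q/6$ indices $i$.*

*Proof.* Resampling within a cell preserves $\mathcal D$. The sets $A_\pm$ are at distance at least $(\kappa-2)\epsilon=8\gamma\epsilon$. After step 2 they therefore form a cut in every block, and Lemma 3 gives (a).

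The probability bound in (b) follows from Fact 1 and Lemma 2. If $x'\in B_\epsilon(x)$, then $|[x']-x'|\le|[x]-x'|\le2\epsilon$, so $|[x']-[x]|\le4\epsilon$. After step 2 this distance is at most $1$, and stability applies. ∎

## 7 MAIN RESULTS

**Theorem 1.** *Let $\mathcal D$ have bounded support of doubling dimension at most $d$. Let $q\ge1$, $\epsilon>0$ and $\alpha\in(0,1/2]$, and let $\kappa$ be as in (4). For all $h$ and $f$, the classifier returned by Algorithm 1 satisfies*

$$\mathbb E\,AR(g,\epsilon)\le4S(\kappa\epsilon)+3R(f)+C\alpha.$$

*Proof.* Call an index $i$ *faulty* for a net point $v$ if the anchor $y=y_i(v)$ is misclassified by $f$, or lies in $O$, or if $(A_+,A_-)$ splits $v$ and $[y]$. By Lemma 4(a), each index is faulty for $[X]$ with probability at most $R(f)+\mathcal D(O)+C\alpha$.

Call $v$ *bad* if it is unsafe or has at least $q/3$ faulty indices. Markov's inequality and Lemma 4(b) give

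$$\mathbb P\big[[X]\text{ is bad}\big]\le3R(f)+3\mathcal D(O)+C\alpha.\tag{5}$$

Suppose that $x\in M\setminus O$ and $[x]$ is not bad. Every index that is not faulty votes for $h(x)$ at $x$. At any $x'\in B_\epsilon(x)$, the number of wrong votes is thus less than $q/3+q/6=q/2$. So $\mathbb E\,AR(g,\epsilon)$ is at most $\mathcal D(O)$ plus the right side of (5). ∎

With one partition we can use the voting rule of Głuch and Urbanke and recover their constants.

**Corollary 1.** *Let $\Pi$ be the partition built by Algorithm 1 for $q=1$, and let $g(x)=\operatorname{sgn}\mathbb E[f(X)\mid X\in\Pi(x)]$. Then*

$$\mathbb E\,AR(g,\epsilon)\le2S\Big(C\alpha^{-3/2}\sqrt{d\ln(2d/\alpha)}\cdot\epsilon\Big)+2R(f)+C\alpha.$$

*Proof.* Consider a cell of mass $p>0$. Within it, let $p_\pm$ be the masses of the classes and $b_\pm$ their masses outside $O$. Let $o$ be the mass of $O$ in the cell and $e$ the mass misclassified by $f$.

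If $g=-1$ on the cell, then $p/2\le p_-+e$, and so $p_+\le p_-+2e$. The case $g=1$ is symmetric. Hence $g$ misclassifies mass at most

$$\min(p_+,p_-)+2e\le\min(b_+,b_-)+o+2e\le\frac{2b_+b_-}{p}+2o+2e,$$

where the last step uses $p=b_++b_-+o$. By Lemma 4(a), the sum of $2b_+b_-/p$ over all cells has expectation at most $C\alpha$. Finally, $g$ is constant on $B_\epsilon(x)$ whenever $x\in M$ and $[x]$ is safe. ∎

**Remark 1 (Unlabeled samples).** Given the net, Theorem 1 still holds if Algorithm 1 is run on the empirical distribution of $\lceil|N|/\alpha^2\rceil$ unlabeled samples. Indeed, (5) then bounds the expected empirical mass of the bad net points. The expected total variation distance between the empirical and true laws of $[X]$ is at most $\alpha$.

Next we state the matching lower bound, which is proved in Section 8.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $d\ge2$, $q\ge1$, $q_0\ge0$ and $\eta\in(0,1/2]$. Put*

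$$L=\ln\frac{d(q_0+q)}\eta,\qquad\kappa=\frac{c_0\,\eta}{L^{3/2}}\Big(\sqrt{d/q}+d^{1/4}\Big),$$

*and assume $\kappa\ge1$. Let $\mathcal D$ be uniform on the unit sphere of $\mathbb R^d$ if $q\le\sqrt d$, and uniform on $\{\pm d^{-1/2}\}^d$ otherwise. There is an $\epsilon>0$ such that, for every $(q_0,q)$-defense, some $h$ and $f$ satisfy*

$$R(f)\le\eta,\qquad S(\kappa\epsilon)\le\eta,\qquad\mathbb E\,AR(g,\epsilon)\ge2/5.$$

To combine the theorems, let $\kappa^*(d,q)$ be the infimum of all $\kappa\ge1$ with the following property. For every boundedly supported $\mathcal D$ on $\mathbb R^d$ and every $\epsilon$, some $(0,q)$-defense achieves $\mathbb E\,AR(g,\epsilon)\le1/3$ whenever $R(f)$ and $S(\kappa\epsilon)$ are at most $1/100$.

**Corollary 2.** *For all $d\ge2$ and $q\ge1$,*

$$\frac{c}{\ln^{3/2}(dq)}\ \le\ \frac{\kappa^*(d,q)}{\sqrt{d/q}+d^{1/4}}\ \le\ C\sqrt{\ln d}.$$

*Proof.* Take $\alpha$ to be a small constant in Theorem 1, and $\eta=1/100$ in Theorem 2. ∎

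Theorem 2 also shows that, for fixed $a\in(0,1/4]$, a loss of $d^{1/4-a}$ requires $q_0+q\ge\exp(\Omega(d^{2a/3}))$.

## 8 THOUGHT EXPERIMENTS

We now examine the two distributions of Theorem 2. Put $\beta=\eta/100$ and $\zeta=10^{-3}$. Since $\kappa\ge1$, choosing $c_0$ small makes $d$ as large and $L/d$ as small as we need. In the case of the sphere it also makes $L\sqrt q/d$ small.

**Definition 4 (Trap).** A *local query map* $Y$ assigns to each $x'\in M$ a set of at most $q$ points $y\in M$, each with $\langle y,x'\rangle\ge1/2$. A random set $T\subseteq M$, independent of $X\sim\mathcal D$, is an *$\epsilon$-trap* if $\mathbb P[X\in T]\le2\beta$ and, for every fixed local query map $Y$,

$$\mathbb P\big[\exists x'\in M\cap B_\epsilon(X):\ Y(x')\subseteq T\big]\ge1-\zeta.$$

### 8.1 The cube

**Lemma 5.** *The cube has an $\epsilon$-trap with $\epsilon=C\sqrt{L/d}$.*

*Proof.* Let $r=\lceil72\ln(q/(\beta\zeta))\rceil\le d$. Choose a uniformly random set $I$ of $r$ coordinates and a uniformly random sign pattern on $I$. Let $T$ consist of the points that match the pattern in at least $2r/3$ coordinates. By Hoeffding's inequality, $\mathbb P[X\in T]\le e^{-r/18}\le\beta$.

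Obtain $x'$ from $X$ by writing the pattern on $I$. Then $|x'-X|\le2\sqrt{r/d}$. Moreover $x'$ is uniform given $I$, and hence independent of $I$. Each $y\in Y(x')$ differs from $x'$ in at most $d/4$ coordinates. By Hoeffding's inequality for sampling without replacement, more than $r/3$ of these lie in $I$ with probability at most $e^{-r/72}\le\zeta/q$. A union bound finishes the proof. ∎

### 8.2 The sphere

**Lemma 6.** *The sphere has an $\epsilon$-trap with $\epsilon=CL\sqrt q/d$.*

The proof is in Appendix A.2. The trap is the union of a random cap and finely scattered noise. The cap catches the queries that many nearby inputs have in common, and the noise catches the others.

### 8.3 Proof of Theorem 2

Take $\epsilon$ from Lemma 5 or Lemma 6. We may assume $\epsilon\le0.1$.

**The random task.** Let $t=\sqrt{32\ln((q_0+q+1)/\zeta)}\le C\sqrt L$ and $p=\mathbb P[\mathcal N(0,1)\ge t]$. For $i=1,2,\dots$ draw, all independently, a vector $w_i\sim\mathcal N(0,I_d)$, a uniform sign $\sigma_i$ and an $\epsilon$-trap $T_i$. Let $U_i=\{y\in M:\langle w_i,y\rangle\ge t\}$.

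- Set $h(y)=\sigma_{i(y)}$, where $i(y)$ is the first index with $y\in U_i$. This is a spherical version of ball carving (Charikar et al., 1998).
- Set $f(y)=\sigma_j$, where $j$ is the first index with $y\in U_j\setminus T_j$.
- Define $f_i$ in the same way as $f$, but skipping the index $i$.

If no suitable index exists, as happens outside $M$, the value is $1$. Note that $f$ and $f_i$ agree outside $U_i\setminus T_i$.

Condition on $X$, on the event $i(X)=i$, and on all variables other than $w_i$ and $\sigma_i$. Then $\sigma_i$ is uniform and independent of $w_i$, and

$$w_i=\xi X+w^\perp,\qquad\mathbb P[\xi\ge t+a]\le e^{-a^2/2}\quad(a\ge0).\tag{6}$$

Here $\xi$ is a standard normal variable conditioned to be at least $t$, and $w^\perp$ is a standard Gaussian vector orthogonal to $X$.

**The risk is small.** We can have $f(X)\ne h(X)$ only if $X\in T_{i(X)}$. So $\mathbb ER(f)\le2\beta$.

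**The margin is large.** Put $u=\beta/(t+1)$. Call $x\in M$ *good* if both of the following hold:

- The first index $i$ with $\langle w_i,x\rangle\ge t-u$ is $i(x)$.
- On the sphere, $|w_{i(x)}|\le C\sqrt d$. On the cube, $\|w_{i(x)}\|_\infty\le C\sqrt L$.

The normal hazard rate is at most $t+1$ on $[t-u,t]$, so the first condition fails for $X$ with probability at most $u(t+1)=\beta$. By (6), the second also fails with probability at most $\beta$.

Let $x,y$ be good points with different labels, say with $i=i(x)<i(y)$. Then $\langle w_i,x-y\rangle\ge u$. On the sphere this gives

$$|x-y|\ge\frac{c\eta}{\sqrt{Ld}}\ge\frac{c\eta}{L^{3/2}}\sqrt{\frac dq}\cdot\epsilon.$$

On the cube we have $\|x-y\|_1=\frac{\sqrt d}2|x-y|^2$, so

$$|x-y|\ge\Big(\frac{c\eta}{L\sqrt d}\Big)^{1/2}\ge\frac{c\sqrt\eta}L\,d^{1/4}\cdot\epsilon.$$

In both cases $|x-y|\ge\kappa\epsilon$ if $c_0$ is small. Discarding all points that are not good shows that $\mathbb ES(\kappa\epsilon)\le2\beta$.

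**The defense fails.** Fix $i$ and run the defense with the oracle $f_i$. Let $Y_i(x')$ be the set of queries $y\in M$ with $\langle y,x'\rangle\ge1/2$ that it makes after receiving $x'$. Both $Y_i$ and the preparatory queries are independent of $(X,w_i,\sigma_i,T_i)$.

Let $\mathcal F_i$ be the event that at least one of the following occurs:

- No $x'\in M\cap B_\epsilon(X)$ has $Y_i(x')\subseteq T_i$.
- Some preparatory query $y\in M$ has $\langle y,X\rangle\ge1/2$.

For a fixed unit vector $y$, both distributions satisfy $\mathbb P[\langle y,X\rangle\ge1/2]\le e^{-d/8}$. Hence $\mathbb P[\mathcal F_i]\le\zeta+q_0e^{-d/8}\le2\zeta$. The event $\mathcal F_i$ does not involve $w_i$ or $\sigma_i$, so

$$\mathbb P[\mathcal F_{i(X)}]\le\sum_{i\ge1}p\min\{2\zeta,(1-p)^{i-1}\}\le12\zeta+e^{-5}<0.019.$$

For the second inequality, split the sum after $i=\lceil5/p\rceil$.

Now condition as in (6), including on the seed, and suppose that $\mathcal F_i$ does not occur. Fix $x'\in M\cap B_\epsilon(X)$ with $Y_i(x')\subseteq T_i$. Every query $y\in M$ of the run on $x'$, preparatory or not, either lies in $T_i$ or has $\langle y,X\rangle\le0.6$.

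A query of the second kind lies in $U_i$ only if $\xi\ge5t/4$ or $\langle w^\perp,y\rangle\ge t/4$. By (6), this happens for some query with probability at most $(q_0+q+1)e^{-t^2/32}=\zeta$.

If it does not happen, no query lies in $U_i\setminus T_i$, and the runs with $f$ and with $f_i$ coincide. The output then does not depend on $\sigma_i=h(X)$, so it is wrong with probability $1/2$. Averaged over the task and the seed, $AR(g,\epsilon)$ is therefore at least $0.49$.

By Markov's inequality, $R(f)+S(\kappa\epsilon)>\eta$ with probability at most $4\beta/\eta=0.04$. So some task has $R(f)+S(\kappa\epsilon)\le\eta$ and $\mathbb E\,AR(g,\epsilon)\ge0.45$. ∎

## 9 OPEN PROBLEMS & RESEARCH DIRECTIONS

The main remaining problem is computational. Lemma 3 solves a game whose strategies range over all cuts of a block. It would be valuable to find suitable features efficiently from a generative model of the data.

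Our bounds differ by logarithmic factors, and we have not determined the dependence on $\alpha$. Corollary 1 has $\alpha^{-3/2}$ where Głuch and Urbanke have $\alpha^{-1}$. The logarithms matter once $q$ is exponential in a power of $d$, so the exact number of queries needed for a constant loss is also open.

Finally, the upper bound uses Euclidean geometry through the smooth features of Section 4. We do not know the tradeoff for other norms.

## A Omitted proofs

### A.1 Proof of Lemma 2

Fix $x$, and write $J=J_x$ and $\Sigma=\Sigma_x$. For $|\Delta|\le1$ define

$$G_\Delta(w,w')=\ln\frac{p_{x+\Delta}(w')}{p_x(w')}-\ln\frac{p_{x+\Delta}(w)}{p_x(w)}.$$

This measures how much the perturbation $\Delta$ favors $w'$ over $w$. We will show that, for independent $w_1,w_1',\dots,w_n,w_n'$ with density $p_x$,

$$\mathbb E\exp\Big(\lambda\sup_{|\Delta|\le1}\sum_{i=1}^nG_\Delta(w_i,w_i')\Big)\le e^{Cn}.\tag{7}$$

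**Step 1: (7) implies the lemma.** Represent the $i$-th Poisson process as in (3), with variables $w_{i,l}$ and $\tau_{i,l}$. If it separates $x+\Delta$ from $x$, then for some $l\ge2$,

$$G_\Delta(w_{i,1},w_{i,l})\ge\ln(\tau_{i,l}/\tau_{i,1}).$$

If $x$ is not stable, this holds with a common $\Delta$ for all $i$ in some set $I$ of size $n$, with some indices $l_i\ge2$. Fix $I$ and the $l_i$, and condition on the $\tau$'s. By (7) and Markov's inequality, this event has probability at most $e^{Cn}\prod_{i\in I}(\tau_{i,1}/\tau_{i,l_i})^\lambda$. For a unit-rate Poisson process,

$$\mathbb E\sum_{l\ge2}(\tau_1/\tau_l)^\lambda=\mathbb E\int_{\tau_1}^\infty(\tau_1/\tau)^\lambda\,d\tau=\frac1{\lambda-1}\le2\alpha.$$

There are at most $2^q\le64^n$ choices of $I$. So $x$ is unstable with probability at most $\min\{1,(C\alpha)^n\}\le C\alpha$.

**Step 2: a pointwise bound.** Let $Q_y(w)=(w-\Phi(y))^\top\Sigma_y^{-1}(w-\Phi(y))$. The normalizing constants of the densities cancel in $G_\Delta$, so

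$$2G_\Delta(w,w')=(Q_{x+\Delta}-Q_x)(w)-(Q_{x+\Delta}-Q_x)(w').$$

Completing squares gives two formulas for $Q_y$:

$$Q_y(w)=\min_b\Big\{|w-\Phi(y)-J_yb|^2+\frac{|b|^2}{\lambda^2}\Big\}=\max_r\Big\{2\langle r,w-\Phi(y)\rangle-|r|^2-\lambda^2|J_y^\top r|^2\Big\}.$$

At $y=x$ the maximizer is $r=\Sigma^{-1}(w-\Phi(x))$ and the minimizer is $a=\lambda^2J^\top r$. They satisfy $w-\Phi(x)=r+Ja$. Define $r',a'$ from $w'$ in the same way, and let $E,\rho$ be as in Lemma 1(b).

At $y=x+\Delta$, take $b=a-\Delta$ in the minimum. The residual is $r-(\rho+Ea-E\Delta)$, so

$$(Q_{x+\Delta}-Q_x)(w)\le-2\langle r,\rho+Ea-E\Delta\rangle+|\rho+Ea-E\Delta|^2+\frac{1-2\langle a,\Delta\rangle}{\lambda^2}.$$

Taking $r'$ in the maximum gives

$$(Q_{x+\Delta}-Q_x)(w')\ge-\frac{2\langle a',\Delta\rangle}{\lambda^2}-2\langle r',\rho\rangle-2\langle r',Ea'\rangle-\lambda^2|E^\top r'|^2.$$

Since $|\rho-E\Delta|\le3\delta/2$, we obtain

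$$\begin{aligned}G_\Delta(w,w')\le{}&\frac{\langle a'-a,\Delta\rangle}{\lambda^2}+\Big[\langle r'-r,\rho\rangle+\langle r,E\Delta\rangle+\frac{\lambda^2}2|E^\top r'|^2\Big]\\&+|Ea|^2+\Big[\langle r',Ea'\rangle-\langle r,Ea\rangle\Big]+\frac94\delta^2+\frac1{2\lambda^2}.\end{aligned}\tag{8}$$

**Step 3: removing the supremum.** Apply Lemma 1(b), Jensen's inequality, and $2y\le\lambda^{-2}+\lambda^2y^2$. The first bracket in (8) is then at most

$$\frac3{2\lambda^2}+\lambda^2\int\big(\|H_z[r]\|^2+\|H_z[r']\|^2\big)\,d\nu_\Delta(z).$$

Put $r^\pm=(r'\pm r)/\sqrt2$ and $a^\pm=(a'\pm a)/\sqrt2$. Then $(r^+,a^+)$ and $(r^-,a^-)$ are independent copies of the centered Gaussian pair $(r,a)$. The second bracket in (8) equals

$$\int\big\langle\Delta,\ H_z[r^+]a^-+H_z[r^-]a^+\big\rangle\,d\nu_\Delta(z).$$

Now sum (8) over the $n$ pairs. Let $\mathbf A$ be the matrix with columns $a_i$, so that $\sum_i|Ea_i|^2=\|E\mathbf A\|_F^2\le\delta^2\|\mathbf A\|^2$. Using (2) for the constant terms, we get

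$$\sum_iG_\Delta(w_i,w_i')\le\frac{3n}{\lambda^2}+\int\Gamma(z)\,d\nu_\Delta(z),$$

where $\Gamma=\Gamma_1+\dots+\Gamma_5$ and

$$\Gamma_1=\frac1{\lambda^2}\Big|\sum_i(a_i'-a_i)\Big|,\qquad\Gamma_2=\lambda^2\sum_i\big(\|H_z[r_i]\|^2+\|H_z[r_i']\|^2\big),\qquad\Gamma_3=\delta^2\|\mathbf A\|^2,$$

$$\Gamma_4=\Big|\sum_iH_z[r_i^+]a_i^-\Big|,\qquad\Gamma_5=\Big|\sum_iH_z[r_i^-]a_i^+\Big|.$$

The function $\Gamma$ does not depend on $\Delta$. As in PAC-Bayesian arguments (Catoni, 2007), we apply the Donsker–Varadhan inequality

$$\lambda\int\Gamma\,d\nu_\Delta\le\mathrm{KL}(\nu_\Delta\|\nu_0)+\ln\int e^{\lambda\Gamma}\,d\nu_0.$$

By Lemma 1(b), the left side of (7) is therefore at most $e^{Cn}\sup_z\mathbb Ee^{\lambda\Gamma(z)}$. By Hölder's inequality, it remains to prove that $\mathbb Ee^{5\lambda\Gamma_j}\le e^{Cn}$ for each $j$ and each fixed $z$.

**Step 4: the five moments.** The vector $r$ has covariance $\Sigma^{-1}\preceq I$. The vector $a$ has covariance $K=\lambda^4J^\top\Sigma^{-1}J$. By the definition of $\Sigma$, Lemma 1(a) and (2),

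$$\|K\|\le\lambda^2,\qquad\operatorname{tr}K\le\lambda^4k/\gamma^2\le\lambda^2n.$$

Below, Lipschitz constants refer to the underlying standard Gaussian vectors, and each moment bound uses Fact 4(a).

*The term $\Gamma_1$.* It has mean at most $\sqrt2\,n/\lambda$ and Lipschitz constant at most $\sqrt{2n}/\lambda$. So $\mathbb Ee^{5\lambda\Gamma_1}\le e^{Cn}$.

*The term $\Gamma_2$.* The function $\|H_z[r]\|$ is $\delta$-Lipschitz. By Jensen's inequality, replacing the covariance of $r$ by $I$ can only increase its mean. So the mean is at most $\delta\sqrt{2\ln(2m)}$, by Fact 4(c). Then (2) gives $\mathbb E\exp(5\lambda^3\|H_z[r]\|^2)\le2$. By independence, $\mathbb Ee^{5\lambda\Gamma_2}\le4^n$.

*The term $\Gamma_3$.* The function $\|\mathbf A\|$ is $\lambda$-Lipschitz, and its mean is at most $2\lambda\sqrt n$ by Fact 4(d). Hence

$$\mathbb E\exp\big(\|\mathbf A\|^2/(4\lambda^2)\big)\le\sqrt2\,e^{2n}.\tag{9}$$

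This suffices, because $5\lambda\delta^2\le1/(4\lambda^2)$ by (2).

*The terms $\Gamma_4$ and $\Gamma_5$.* They have the same law. Condition on the matrix $\mathbf A^-$ with columns $a_i^-$. Then $\Gamma_4$ is the norm of a centered Gaussian vector, with

$$\mathbb E[\Gamma_4^2\mid\mathbf A^-]\le\sum_{i,j}|H_j(z)a_i^-|^2\le\delta^2n\|\mathbf A^-\|^2.$$

For every unit vector $v$ we have $\sum_{i,j}\langle v,H_j(z)a_i^-\rangle^2\le\delta^2\|\mathbf A^-\|^2$. So the Lipschitz constant is at most $\delta\|\mathbf A^-\|$, and

$$\mathbb E[e^{5\lambda\Gamma_4}\mid\mathbf A^-]\le\exp\Big(5\lambda\delta\sqrt n\,\|\mathbf A^-\|+\frac{25}2\lambda^2\delta^2\|\mathbf A^-\|^2\Big)\le\exp\Big(\frac n2+25\lambda^2\delta^2\|\mathbf A^-\|^2\Big).$$

By (2), $25\lambda^2\delta^2\le1/(4\lambda^2)$. The matrix $\mathbf A^-$ has the law of $\mathbf A$, so (9) gives the required bound. This proves (7). ∎

### A.2 Proof of Lemma 6

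Put $\omega=\zeta/20$, $\tau=\sqrt{2\ln(q/(\beta\omega))}$ and $\theta=9\tau/\sqrt d<1$.

Divide the sphere into finitely many *tiles* of diameter at most $0.01$, and fix a representative $\hat y$ in each. Draw $v\sim\mathcal N(0,I_d)$, and call a tile a *cap tile* if $\langle v,\hat y\rangle\ge\tau$. Independently, *mark* each tile with probability $\beta$. Let $T$ be the union of the cap tiles and the marked tiles. Then $\mathbb P[X\in T]\le e^{-\tau^2/2}+\beta\le2\beta$.

Fix a local query map $Y$. For $z\ne0$, let $\hat Y(z)$ be the set of tiles that meet $Y(z/|z|)$. Draw $z_0\sim\mathcal N(0,I_d)$ independently of $T$, and let

$$\mu=\mathcal N\big(\sqrt{1-\theta^2}\,z_0,\ \theta^2I\big),\qquad\mathcal A=\{z\ne0:Y(z/|z|)\subseteq T\}.$$

We first show that $\mu(\mathcal A)\ge e^{-CqL}$ with probability at least $1-11\omega$.

**Step 1: one input whose queries lie in the cap.** Let $z^*=\sqrt{1-\theta^2}\,z_0+\theta v$. It is a standard Gaussian vector, and given $z_0$ it has law $\mu$. We can write $v=\theta z^*+\sqrt{1-\theta^2}\,v'$, where $v'$ is standard Gaussian and independent of $z^*$.

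With probability at least $1-2\omega$, we have $|z^*|\ge\sqrt d/2$ and $\langle v',\hat y\rangle\ge-\tau$ for the representatives of all tiles in $\hat Y(z^*)$. These representatives satisfy $\langle z^*,\hat y\rangle\ge0.49|z^*|$. So on this event

$$\langle v,\hat y\rangle\ge0.49\cdot\tfrac92\,\tau-\tau\ge\tau,$$

and $\hat Y(z^*)$ consists of cap tiles.

**Step 2: grouping inputs by common queries.** We use the peeling procedure for spread families (Alweiss et al., 2021; Kupavskii and Zakharov, 2024). Let $\Lambda=q/(\beta\omega)$, and start with $\Omega=\mathbb R^d\setminus\{0\}$. While $\mu(\Omega)\ge\omega$, choose an inclusion-maximal set $I$ of tiles such that

$$\Omega_I=\{z\in\Omega:I\subseteq\hat Y(z)\}\quad\text{satisfies}\quad\mu(\Omega_I)\ge\Lambda^{-|I|}\mu(\Omega).$$

Such a set exists, since the empty set satisfies the inequality. Call $\Omega_I$ a *class* with *core* $I$, and remove it from $\Omega$.

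Each class has measure at least $\omega\Lambda^{-q}$, so the procedure terminates. By maximality, every set $I'$ of tiles disjoint from $I$ satisfies

$$\mu\big(I'\subseteq\hat Y(z)\ \big|\ z\in\Omega_I\big)\le\Lambda^{-|I'|}.\tag{10}$$

The classes depend only on $z_0$. So $z^*$ lies in a class with probability at least $1-\omega$, and the core of that class is contained in $\hat Y(z^*)$. By Step 1, with probability at least $1-3\omega$ there is a class whose core consists of cap tiles. Fix $z_0$, $v$ and such a class $\Omega_I$.

**Step 3: the remaining queries.** Let $P(z)=\hat Y(z)\setminus I$. Let $z,z'$ be independent samples from $\mu$ conditioned on $\Omega_I$, and define

$$W=\mathbb E_z\big[\beta^{-|P(z)|}\,\mathbf 1\{\text{all tiles of }P(z)\text{ are marked}\}\big].$$

Over the marks, $\mathbb EW=1$. By (10),

$$\mathbb EW^2=\mathbb E_{z,z'}\beta^{-|P(z)\cap P(z')|}\le\mathbb E_z\sum_{I'\subseteq P(z)}(\beta\Lambda)^{-|I'|}\le\Big(1+\frac\omega q\Big)^q\le1+2\omega.$$

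By Chebyshev's inequality, $W\ge1/2$ with probability at least $1-8\omega$. In that case

$$\mu(\mathcal A)\ge\tfrac12\beta^q\,\mu(\Omega_I)\ge\tfrac\omega2(\beta/\Lambda)^q\ge e^{-CqL}.$$

**Step 4: concentration.** Draw a fresh $z\sim\mu$. Unconditionally it is standard Gaussian and independent of $T$, so we may take $X=z/|z|$.

If $\mu(\mathcal A)\ge e^{-CqL}$, then by Fact 4(b) some $z'\in\mathcal A$ has $|z-z'|\le C\theta\sqrt{qL}$, except with probability $\omega$. Also $|z|\ge\sqrt d/2$, except with probability $\omega$. The point $x'=z'/|z'|$ then satisfies $Y(x')\subseteq T$ and

$$|x'-X|\le\frac{2|z-z'|}{|z|}\le\frac{CL\sqrt q}d.$$

The total failure probability is at most $13\omega\le\zeta$. ∎
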